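# A Complexity Dichotomy for Optimizing Ridge Parameters with Smooth Trace Distances in Multivariate Generalized Ridge Regression

Claude

*Autonomous unpublished manuscript*

### Abstract

The ridge parameters of a multivariate generalized ridge regression are chosen by minimizing a criterion that combines a distance with the degrees of freedom. We ask which distances allow this minimization to be done in polynomial time. We consider every distance of the form $\operatorname{tr}\varphi(A)$, where $\varphi$ is twice continuously differentiable on $[0,\infty)$, vanishes at zero, and has a positive derivative on $(0,\infty)$. Suppose that P ≠ NP, that the distance can be evaluated in polynomial time, and that the penalty is a fixed multiple of the degrees of freedom. Then a polynomial-time approximation scheme exists if and only if $\varphi(s^2)$ is convex or the derivative of $\varphi$ is operator antitone. In particular, the Bartlett–Nanda–Pillai and maximum likelihood distances give NP-hard problems, whereas the likelihood ratio distance admits such a scheme. The hard instances have orthogonal explanatory variables and dimensions proportional to the sample size. Hardness also holds for criteria of generalized cross-validation type and, unless NP = RP, for data drawn from the normal model with worst-case regression coefficients.

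**Key words:** Bartlett–Nanda–Pillai trace, Generalized ridge regression, Model selection criterion, NP-hardness, Operator monotone function.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses, and let $X$ be a centered $n\times k$ matrix of explanatory variables with rank $k$. We work with the model

$$Y=1_n\mu'+X\Xi+\mathcal E, \tag{1.1}$$

in which the rows of $\mathcal E$ are independent with mean zero and covariance matrix $\Sigma$. The multivariate generalized ridge (MGR) estimator of Yanagihara *et al.* (2009) extends the estimator of Hoerl & Kennard (1970). It shrinks the least squares estimator of $\Xi$ by a separate factor along each principal axis of $X$. These $k$ factors are usually selected by minimizing a model selection criterion (MSC).

Several such minimizations are easy. For $p=1$, Yanagihara (2018) solved the problem for generalized cross-validation (GCV), and Ohishi *et al.* (2020) gave a fast algorithm for a large family of MSCs. For general $p$, Nagai *et al.* (2012) solved it for the generalized $C_p$ criterion.

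Ohishi (2021) pointed out that, with several responses, one must also choose the distance that measures fit. He considered the Lawley–Hotelling (LH), likelihood ratio (LR), Bartlett–Nanda–Pillai (BNP), maximum likelihood (ML) and generalized least squares (GLS) distances. He reduced the LH case to a one-dimensional problem. For the others he proposed iterative algorithms, without a guarantee of global optimality. In his simulations these algorithms have almost identical risks for the LR-distance, but sometimes very different risks for the BNP-distance (Tables 7 and 9 of the technical report). This suggests asking whether some distances are intrinsically harder to optimize than others.

We answer this question for all smooth increasing trace functions, a class that contains the five distances. Two sufficient conditions for tractability follow from known results. One is convexity. The other is submodularity, which holds for trace functions with an operator antitone derivative (Audenaert *et al.*, 2010; Friedland & Gaubert, 2013; Sagnol, 2013). Bach (2019) treats the minimization of continuous submodular functions by discretization, and lists such spectral functions among his examples.

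Our contribution is the converse. If a distance in the class satisfies neither condition, then approximate minimization is NP-hard when $p$ and $k$ may grow in proportion to $n$. This is so even if operator antitonicity fails only for matrices of very large order.

Hardness is known for subset selection and for concave penalties (Natarajan, 1995; Chen *et al.*, 2017). Those reductions encode a combinatorial problem in the explanatory variables. Here the explanatory variables are orthogonal, and the difficulty comes from the distance. The alternative between submodularity and an encoding of maximum cut is familiar from valued constraint satisfaction (Cohen *et al.*, 2006; see also Thapper & Živný, 2016), and we borrow that outlook. Those theorems concern sums of local costs over finite domains, so they do not apply to a single spectral function of continuous variables.

Section 2 defines the classes of distances and MSCs. Section 3 states the classification and applies it to examples. Section 4 describes the reduction. The proofs are collected in the Appendix.

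## 2. Preliminaries

A prime denotes transposition and a dot denotes differentiation. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

Take a singular value decomposition $X=P_1D^{1/2}Q'$, where $P_1$ is $n\times k$, and put

$$Z=P_1'Y,\qquad W=Y'(I_n-1_n1_n'/n-P_1P_1')Y,\qquad Z^*=(z_1^*,\dots,z_k^*)'=ZW^{-1/2}.$$

We assume that $W$ is positive definite. For ridge parameters $\delta\in[0,1]^k$ and $\Delta=\operatorname{diag}(\delta)$, the MGR estimator is $Q(I_k-\Delta)D^{-1/2}Z$. Following Ohishi (2021), we consider

$$\mathrm{MSC}(\delta)=f\bigl(g(B_\delta^*),\mathrm{df}(\delta)\bigr),\qquad B_\delta^*=Z^{*\prime}\Delta^2Z^*,\qquad \mathrm{df}(\delta)=p\Bigl(1+k-\sum_{j=1}^k\delta_j\Bigr). \tag{2.1}$$

**Definition 1. (Class of distances)** A *trace distance* is a function $g(A)=\operatorname{tr}\varphi(A)$ of positive semidefinite matrices, where $\varphi\in C^2[0,\infty)$, $\varphi(0)=0$, and $\dot\varphi>0$ on $(0,\infty)$.

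The classification uses two conditions.

**(C)** The function $\psi(s)=\varphi(s^2)$ is convex on $[0,\infty)$.

**(L)** The function $\dot\varphi$ is operator antitone in the sense of Löwner. That is, $O\prec A\preceq B$ implies $\dot\varphi(A)\succeq\dot\varphi(B)$ for real symmetric matrices of every order.

**Definition 2. (Class of bivariate functions)** For each $(n,p,k)$, let $f(r,u)$ be continuously differentiable on $[0,\infty)\times[p,p(k+1)]$ with positive partial derivatives. We call $f$ *regular* if there is a constant $\alpha>0$ such that $n\dot f_u/\dot f_r\to\alpha$ uniformly as $\max\{p/n,\,k/n,\,r/p\}\to0$.

The basic example is the additive criterion

$$\mathrm{MSC}_\alpha(\delta)=n\,g(B_\delta^*)+\alpha\,\mathrm{df}(\delta). \tag{2.2}$$

Up to an additive constant, this is the generalized information criterion for the LR-distance, and Ohishi's BNPC for the BNP-distance. The function used in the extended GCV criterion is proportional to $(r+p)/(1-u/np)^\alpha$. It is also regular, because $n\dot f_u/\dot f_r=\alpha(1+r/p)/(1-u/np)$.

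We measure accuracy in a way that is unaffected by increasing transformations of $f$.

**Definition 3. (Approximate solutions)** For $c>0$, a vector $\tilde\delta\in[0,1]^k$ is a *$c$-solution* if

$$\mathrm{MSC}(\tilde\delta)\le f\bigl(g(B_\delta^*)+cp,\ \mathrm{df}(\delta)\bigr)\quad\text{for all }\delta\in[0,1]^k.$$

Every minimizer is a $c$-solution. Throughout, $g$ and $f$ are fixed. An instance consists of $n$ and rational matrices $Z$ and $W$. We call $g$ *computable* if, for rational $B\succeq O$ and $W\succ O$, the value $g(W^{-1/2}BW^{-1/2})$ can be found with error $2^{-i}$ in time polynomial in $i$ and the input length.

We need two standard facts about matrix functions (see Appendix A.1).

**Lemma 1.** *Let $g$ be a trace distance.*

(1) *If $A$ and $B$ are positive semidefinite with norms at most $R$, then*

$$\bigl|g(B)-g(A)-\operatorname{tr}\{\dot\varphi(A)(B-A)\}\bigr|\le\tfrac12\max_{[0,R]}|\ddot\varphi|\cdot\|B-A\|_F^2.$$

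(2) *The map $A\mapsto\dot\varphi(A)$ is continuously differentiable on positive definite matrices. At $A=\operatorname{diag}(x_i)$, its derivative $\mathrm D\dot\varphi(A)[H]$ has entries $h_{ij}\{\dot\varphi(x_i)-\dot\varphi(x_j)\}/(x_i-x_j)$. The quotient is read as $\ddot\varphi(x_i)$ when $x_i=x_j$.*

## 3. Classification of the Distances

We first record what the known results on convexity and submodularity give (see Appendix A.2).

**Theorem 1.** *Let $g$ be a computable trace distance satisfying* (C) *or* (L), *and let $\alpha>0$ be rational. For any $\epsilon\in(0,1)$, a vector $\hat\delta\in[0,1]^k$ with*

$$\mathrm{MSC}_\alpha(\hat\delta)\le(1+\epsilon)\min_{\delta\in[0,1]^k}\mathrm{MSC}_\alpha(\delta) \tag{3.1}$$

*can be found in time polynomial in the input length and $1/\epsilon$.*

Our main result is the following theorem (see Appendix A.7). It does not require $g$ to be computable.

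**Theorem 2.** *Let $g$ be a trace distance satisfying neither* (C) *nor* (L), *and let $f$ be regular. There is a constant $c>0$ for which the task of finding a vector in $[0,1]^k$ within distance $c\sqrt k$ of some $c$-solution is hard in both of the following senses.*

(1) *The task is NP-hard, even for instances that come from rational $Y$ and rational $X$ with orthogonal columns.*

(2) *Let $Y$ follow* (1.1) *with normal errors, $\mu=0$ and $\Sigma=I_p$, and let it be recorded to $n$ binary places. Unless* NP = RP, *no randomized polynomial-time algorithm, given $X$ and $Y$, performs the task with probability at least $1/2$ for every $\Xi$ and every rational $X$ with orthogonal columns.*

*Both statements hold for instances in which $p/n$ is a constant and $k/n$ lies between two positive constants.*

Thus even the optimal ridge parameters themselves cannot be located with root mean square error $c$.

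For the additive criterion we have $\min\mathrm{MSC}_\alpha\le\mathrm{MSC}_\alpha(0)\le\alpha pn$. Any vector satisfying (3.1) with $\epsilon\le c/\alpha$ is therefore a $c$-solution, and the two theorems give a dichotomy.

**Corollary 1.** *Assume* P ≠ NP. *For a computable trace distance and a rational $\alpha>0$, the following are equivalent.*

(1) *Condition* (C) *or condition* (L) *holds.*

(2) *Inequality* (3.1) *can be achieved in time polynomial in the input length and $1/\epsilon$.*

(3) *For each fixed $\epsilon>0$, inequality* (3.1) *can be achieved in polynomial time.*

These statements have the following limits. The constant $c$ depends on $g$ and $f$, and we do not evaluate it. Theorem 2 is a worst-case statement about $\Xi$. It does not cover fixed $p$, penalties with $\alpha\to\infty$, or the corrected AIC of Ohishi (2021), which is outside Definition 2. Theorem 1 concerns only approximate minimization of the additive criterion.

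### 3.1. Examples

The distances below are computable when their parameters are rational. Indeed, $\varphi$ is elementary and the eigenvalues of $W^{-1}B$ are the roots of a rational polynomial. We say *tractable* when Theorem 1 applies and *hard* when Theorem 2 applies.

#### 3.1.1. A family joining the classical test statistics

Let $\varphi(x)=\{(1+x)^\beta-1\}/\beta$, with $\varphi(x)=\log(1+x)$ at $\beta=0$. The values $\beta=1,0,-1$ give the LH-, LR- and BNP-distances. Condition (C) holds for $\beta\ge1$. Condition (L) holds for $0\le\beta\le1$ by the Löwner–Heinz inequality.

For $\beta<0$, the function $\psi$ is increasing and bounded, so (C) fails. By Lemma 1 (2), condition (L) would imply

$$\left\{\frac{\dot\varphi(x)-\dot\varphi(y)}{x-y}\right\}^2\le\ddot\varphi(x)\ddot\varphi(y).$$

For fixed $x$ and $y\to\infty$, the left side has order $y^{-2}$ and the right side has order $y^{\beta-2}$. Hence (L) also fails. The family is tractable for $\beta\ge0$ and hard for $\beta<0$, so the LR-distance lies exactly on the boundary.

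#### 3.1.2. The five distances

For the ML-distance, $\dot\varphi(x)=x/(1+x)^2$ is not decreasing, and $\psi$ is increasing with $\psi(s)=o(s)$. Both conditions therefore fail. This completes the following table.

| Distance | $\varphi(x)$ | (C) | (L) | Result |
|---|---|---|---|---|
| LH | $x$ | yes | yes | tractable |
| GLS | $x^2/2$ | yes | no | tractable |
| LR | $\log(1+x)$ | no | yes | tractable |
| BNP | $x/(1+x)$ | no | no | hard |
| ML | $\log(1+x)-x/(1+x)$ | no | no | hard |

Unless P = NP, no polynomial-time version of the iterative, coordinate descent or plug-in algorithms of Ohishi (2021) can always minimize the BNPC.

#### 3.1.3. Sums of distances

For $g_{\rm LH}+a\,g_{\rm BNP}$ with $a>0$, condition (L) fails as it does for $g_{\rm BNP}$. Moreover,

$$\ddot\psi(s)=2+a\,\frac{2-6s^2}{(1+s^2)^3}$$

has minimum $2-a/2$. This distance is tractable for $a\le4$ and hard for $a>4$.

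For $g_{\rm LR}+a\,g_{\rm GLS}$ with $a>0$, the derivative $\dot\varphi$ is unbounded and $\ddot\psi(\sqrt2)=12a-2/9$. It is hard for $0<a<1/54$. Thus a sum of two tractable distances can be hard.

## 4. Reduction from Maximum Cut

In this section, both (C) and (L) are assumed to fail. Let $\Gamma$ be a graph with $N$ vertices and maximum degree at most three. For $\sigma\in\{0,1\}^N$, let $\operatorname{cut}(\sigma)$ be the number of edges whose ends receive different values, and let $\operatorname{mc}(\Gamma)$ be its maximum.

We use the following result of Berman & Karpinski (1999); see also Alimonti & Kann (2000). There is an $\epsilon_0>0$ such that, given $\Gamma$ and an integer $h$, it is NP-hard to distinguish

$$\operatorname{mc}(\Gamma)\ge h\quad\text{from}\quad\operatorname{mc}(\Gamma)<h-\epsilon_0N. \tag{4.1}$$

### 4.1. Weighted Systems

Fix $\kappa\in\{0\}\cup[1/2,\infty)$ and put $\ell(t)=\kappa t^2-t$. The linear term will represent the degrees of freedom, and the quadratic term will represent the normal errors.

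A *system* is a finite list of pairs $(a_j,w_j)$, where the $a_j$ are vectors of a common dimension and $w_j>0$. Its matrix and its objective are

$$M(t)=\sum_jt_j^2a_ja_j',\qquad F(t)=g(M(t))+\sum_jw_j\ell(t_j)\qquad(t_j\in[0,1]).$$

For $q\ge0$, the convex function $qt^2+\ell(t)$ has on $[0,1]$ the unique minimizer

$$T(q)=\min\left\{1,\frac1{2(q+\kappa)}\right\},$$

where $1/0=\infty$. The function $T$ is positive, nonincreasing and Lipschitz. For $q\ge1/2$ it is strictly decreasing, and the minimum value is $\rho(q)=-1/\{4(q+\kappa)\}$. By Lemma 1 (1), the first-order conditions at any minimizer of $F$ read

$$t_j=T\bigl(a_j'\dot\varphi(M(t))a_j/w_j\bigr). \tag{4.2}$$

The failure of (C) provides a variable with two optimal states (see Appendix A.3).

**Lemma 2.** *There are $a,w>0$ such that $\varphi(a^2t^2)+w\ell(t)$ has exactly two minimizers $\tau_0<\tau_1$ on $[0,1]$. With $x_\sigma=a^2\tau_\sigma^2$, they satisfy*

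$$\tau_0>0,\qquad\ell(\tau_0)>\ell(\tau_1),\qquad\dot\varphi(x_0)>\dot\varphi(x_1).$$

Fix a rational $\tau\in(\tau_0,\tau_1)$. Split the cube of a system into the closed halves $H_0=\{t_1\le\tau\}$ and $H_1=\{t_1\ge\tau\}$. The failure of (L) lets us make two quadratic forms in $\dot\varphi(M)$ move in opposite directions when the state changes (see Appendix A.4).

**Lemma 3.** *For every $\epsilon>0$, there are a system with matrix $M_0$ and objective $F_0$, vectors $v_\pm$, and numbers $q_\pm$ with $q_++q_-\ge1/\epsilon$, that have the following properties.*

(P1) *For $\sigma=0,1$, the set $K_\sigma$ of global minimizers of $F_0$ lying in $H_\sigma$ is nonempty.*

(P2) $\min_{K_0}\ell(t_1)>\max_{K_1}\ell(t_1)$.

(P3) *For $t\in K_\sigma$, the functions $y_\pm(t)=v_\pm'\dot\varphi(M_0(t))v_\pm$ satisfy $|y_\pm(t)-(q_\pm\pm\sigma)|\le\epsilon$.*

### 4.2. The System of a Graph

Let $\vec E$ be the set of ordered pairs of adjacent vertices of $\Gamma$. Given constants $\nu\in\mathbb R$ and $\gamma>0$, form a system as follows.

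- For each vertex $i$, place a copy of the system of Lemma 3 in its own block of coordinates, and add $\gamma\nu\deg(i)$ to its first weight. Denote its variables by $t^{(i)}$ and its copies of $v_\pm$ by $v_\pm^{(i)}$.
- For each $(i,j)\in\vec E$, add the pair $\bigl(\sqrt\gamma\,(v_+^{(i)}+v_-^{(j)}),\ \gamma\bigr)$, with variable $t_{ij}$.

Let $M_\Gamma$ and $F_\Gamma$ be the matrix and the objective. Put $\sigma_i(t)=1$ if $t_1^{(i)}>\tau$, and $\sigma_i(t)=0$ otherwise.

After $t_{ij}$ is optimized, the pair for $(i,j)$ contributes about $\gamma\rho(q_++q_-+\sigma_i-\sigma_j)$. Since $\rho$ is strictly concave, the two orientations of an edge together favor $\sigma_i\ne\sigma_j$. The next lemma makes this precise (see Appendix A.5).

**Lemma 4.** *The constants $\epsilon,\nu,\gamma$ and a constant $b>0$ can be chosen independently of $\Gamma$ so that $\|M_\Gamma(t)\|$ is uniformly bounded and*

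$$F_\Gamma(t)\le\min F_\Gamma+bN\quad\Longrightarrow\quad\operatorname{cut}(\sigma(t))\ge\operatorname{mc}(\Gamma)-\epsilon_0N.$$

Fix these constants. The system has $O(N)$ pairs and dimension $d_0N$ for a constant $d_0$. All its weights and coordinates belong to a finite set that does not depend on $\Gamma$.

### 4.3. From a System to Regression Data

Let $\alpha$ be the constant of Definition 2. For an integer $m\ge d_0$, put

$$p=mN,\qquad n=m^2N,\qquad\lambda=\alpha p/n=\alpha/m.$$

Replace each pair $(a_j,w_j)$ by a group of $k_j=\lceil w_j/\lambda\rceil$ rows equal to $a_j'/\sqrt{k_j}$, padded with zeros to length $p$. This gives a matrix $V=(v_1,\dots,v_k)'$, where $k=\sum_jk_j$ has exact order $mN$.

For $\delta\in[0,1]^k$, let $t_j(\delta)$ be the root mean square of $\delta$ over group $j$. Then

$$V'\Delta^2V=M_\Gamma(t(\delta))\oplus O. \tag{4.3}$$

The last lemma shows that any data close to $V$ encode the graph (see Appendix A.6).

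**Lemma 5.** *Suppose that $\kappa=\dot\varphi(0)\varsigma/\alpha$ for some $\varsigma\ge0$, and let $C_0>0$. For every sufficiently large $m$, the following holds for all $\Gamma$ with $c=m^{-2}$. If*

$$\|Z^*-V\|\le\frac{C_0}{\sqrt m},\qquad\sum_{l=1}^k\Bigl|\,\|z_l^*\|^2-\|v_l\|^2-\frac{\varsigma}{m}\Bigr|\le\frac{C_0N}{\sqrt m}, \tag{4.4}$$

*then every $\hat\delta\in[0,1]^k$ within distance $c\sqrt k$ of a $c$-solution satisfies $F_\Gamma(t(\hat\delta))\le\min F_\Gamma+bN$.*

Theorem 2 is proved by producing data that satisfy (4.4), with $\varsigma=0$ for part (1) and $\varsigma\ge1$ for part (2).

## Appendix

### A.1. Proof of Lemma 1

Let $(x_i,\xi_i)$ and $(y_j,\zeta_j)$ be orthonormal eigensystems of $A$ and $B$. The expression inside the absolute value in (1) equals

$$\sum_{i,j}(\xi_i'\zeta_j)^2\{\varphi(y_j)-\varphi(x_i)-\dot\varphi(x_i)(y_j-x_i)\}.$$

Since $\|B-A\|_F^2=\sum_{i,j}(\xi_i'\zeta_j)^2(y_j-x_i)^2$, Taylor's theorem gives (1). Part (2) is the Daleckii–Krein formula for the $C^1$ function $\dot\varphi$ (Bhatia, 1997, Section V.3). ∎

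### A.2. Proof of Theorem 1

Put $G(\delta)=g(B_\delta^*)$, $\lambda=\alpha p/n$ and $\Phi(\delta)=G(\delta)-\lambda\sum_j\delta_j$. Then

$$\mathrm{MSC}_\alpha=n\Phi+\alpha p(k+1)\ge n\lambda,$$

so it suffices to minimize $\Phi$ with additive error $\epsilon\lambda$.

We use the following consequence of the ellipsoid method (Grötschel *et al.*, 1988, Theorem 4.3.13). If a convex function on a Euclidean space can be evaluated to any precision in polynomial time, then it can be minimized over the unit cube to any precision in polynomial time.

Suppose that (C) holds. The even function $\psi$ is then convex on $\mathbb R$, and

$$G(\delta)=\frac12\operatorname{tr}\psi\begin{pmatrix}O&\Delta Z^*\\Z^{*\prime}\Delta&O\end{pmatrix}.$$

The trace of a convex function of a symmetric matrix is convex. Hence $\Phi$ is convex on $\mathbb R^k$, and the cited theorem applies.

Suppose that (L) holds. By continuity it extends to positive semidefinite matrices. The derivative of $G$ with respect to $\delta_j^2$ is $z_j^{*\prime}\dot\varphi(B_\delta^*)z_j^*$, which is nonnegative and is nonincreasing in every coordinate. Integration shows that $G$ is nondecreasing and that

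$$G(\delta\vee\tilde\delta)+G(\delta\wedge\tilde\delta)\le G(\delta)+G(\tilde\delta),$$

where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

Let $J=\lceil2k/\epsilon\rceil$. Rounding every coordinate down to a multiple of $1/J$ raises $\Phi$ by at most $\epsilon\lambda/2$. For $S\subset\{1,\dots,k\}\times\{1,\dots,J\}$, define

$$\delta_j(S)=\max\bigl(\{0\}\cup\{i/J:(j,i)\in S\}\bigr),\qquad\Psi(S)=G(\delta(S))-\lambda|S|/J.$$

Then $\Psi(S)\ge\Phi(\delta(S))$, and every grid point is represented by a set for which equality holds. Also,

$$\delta(S\cup\tilde S)=\delta(S)\vee\delta(\tilde S),\qquad\delta(S\cap\tilde S)\le\delta(S)\wedge\delta(\tilde S).$$

Hence $\Psi$ is submodular, and its Lovász extension is convex (Lovász, 1983). This extension agrees with $\Psi$ at the vertices of the unit cube. At any other point of the cube, it is a weighted average of $\Psi$ over the at most $kJ+1$ upper level sets of that point. Minimize the extension with error $\epsilon\lambda/4$, and then select the best level set $S$ with error $\epsilon\lambda/4$. The vector $\delta(S)$ has the required accuracy. ∎

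### A.3. Proof of Lemma 2

We begin with an elementary fact. Let $\chi$ be continuous, strictly increasing and nonconvex, either on a compact interval or on $[0,\infty)$ with $\chi(s)/s\to\infty$. Then, for some $\nu>0$, the function $\chi(s)-\nu s$ has two global minimizers with no minimizer between them. To see this, take a maximal open interval on which $\chi$ exceeds its convex envelope, and let $\nu$ be the slope of the envelope there.

*Case $\kappa=0$.* Apply this fact to $\psi$ on an interval $[0,R]$ where it is nonconvex. We obtain $\nu>0$ and $s_0<s_1$ such that $\chi_0(s)=\psi(s)-\nu s-\text{const}$ is nonnegative on $[0,s_1]$, vanishes at $s_0$ and $s_1$, and is positive between them.

Fix $s_*\in(s_0,s_1)$ and put $\chi_\eta(s)=\chi_0(s)-\eta s$. For all but countably many $\eta$, the function $\chi_\eta$ has a unique minimizer on $[0,s_*]$. This is because the convex hulls of the sets of minimizers for different $\eta$ have disjoint interiors. Choose such an $\eta>0$ so small that $\chi_\eta(s_0)<\chi_\eta(s_*)$. Its minimizer $\hat s$ is less than $s_*$, and

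$$\chi_\eta(s_*)>\chi_\eta(\hat s)\ge-\eta s_*>\chi_\eta(s_1).$$

Let $a$ be the first point of $(s_*,s_1)$ with $\chi_\eta(a)=\chi_\eta(\hat s)$. The minimizers of $\chi_\eta$ on $[0,a]$ are exactly $\hat s$ and $a$. Take $w=(\nu+\eta)a$ and substitute $s=at$.

*Case $\kappa\ge1/2$.* For all small $\eta>0$, the function $\psi(s)+\eta s^2$ is nonconvex. Hence there is a parabola

$$\Pi_\eta(s)=c_\eta+\nu_\eta s-\eta s^2,\qquad\nu_\eta>0,$$

that lies below $\psi$ on $[0,\infty)$ and touches it at two or more points. Whenever it touches at three points, associate with $\eta$ the nondegenerate triangle whose vertices are the corresponding points $(s,s^2)$.

For $\eta\ne\tilde\eta$, the difference $\Pi_\eta-\Pi_{\tilde\eta}$ is a nonconstant affine function of $(s,s^2)$. It is nonnegative on the triangle of $\eta$ and nonpositive on that of $\tilde\eta$. The triangles therefore have disjoint interiors, so only countably many $\eta$ have one.

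Choose an $\eta$ with exactly two points of contact, and put $a=\kappa\nu_\eta/\eta$ and $w=\nu_\eta a$. Then

$$\psi(s)+w\ell(s/a)=\psi(s)+\eta s^2-\nu_\eta s.$$

This function has exactly two minimizers on $[0,\infty)$, and it increases for $s\ge\nu_\eta/(2\eta)$. Since $\nu_\eta/(2\eta)\le a$, both minimizers lie in $[0,a]$.

In both cases, (4.2) gives $\tau_\sigma=T(a^2\dot\varphi(x_\sigma)/w)$. Thus $0<\tau_0<\tau_1\le T(0)$ and $\dot\varphi(x_0)>\dot\varphi(x_1)$. Finally, $\ell$ is strictly decreasing on $[0,T(0)]$, so $\ell(\tau_0)>\ell(\tau_1)$. ∎

### A.4. Proof of Lemma 3

*Construction.* There are a positive definite matrix $A$, of some order $d$, and vectors $\xi,\zeta$ such that

$$\beta_0=\zeta'\,\mathrm D\dot\varphi(A)[\xi\xi']\,\zeta>0.$$

Otherwise, linearity would give $\mathrm D\dot\varphi(A)[H]\preceq O$ for all $A\succ O$ and $H\succeq O$, and integration along segments would give (L). Since $\dot\varphi(A)\succ O$, we may rescale $\xi$ so that $\xi'\dot\varphi(A)\xi\ge1/2$.

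Write $A=T(0)^2\sum_{l=1}^db_lb_l'$. Regard $\xi$, $\zeta$ and the $b_l$ as vectors in the second summand of $\mathbb R\oplus\mathbb R^d$, and let $e$ be the first unit vector. For small $\eta>0$ and small $|s|$, consider the system

$$(ae,\ w+s),\qquad(\sqrt\eta\,(e+\xi),\ \eta),\qquad(b_l,\ \eta^{-2})\quad(l=1,\dots,d),$$

with variables $t_1,t_2,\dots,t_{d+2}$ in this order.

*Choice of $s$.* Put $\phi(t)=\varphi(a^2t^2)+w\ell(t)$. Deleting the second pair changes the objective by $O(\eta)$, uniformly in $t$ and $s$. What remains is $\phi(t_1)+s\ell(t_1)$ plus a function of $t_3,\dots,t_{d+2}$. Therefore

$$\min_{H_0}F_0-\min_{H_1}F_0=\Lambda(s)+O(\eta),\qquad\Lambda(s)=\min_{[0,\tau]}(\phi+s\ell)-\min_{[\tau,1]}(\phi+s\ell).$$

The points $\tau_0$ and $\tau_1$ are the unique minimizers of $\phi$ on the two intervals, so

$$\Lambda(s)=s\{\ell(\tau_0)-\ell(\tau_1)\}+o(s).$$

Thus $\Lambda(s)$ has the sign of $s$ near zero. By the intermediate value theorem, for all small $\eta$ we can choose $s=s(\eta)$, with $s(\eta)\to0$, so that the two minima of $F_0$ are equal. This proves (P1).

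*Behavior of the minimizers.* Let $\eta\to0$. The following estimates are uniform over $t\in K_\sigma$.

Replacing $t_1$ by $\tau_\sigma$ shows that $\phi(t_1)\le\phi(\tau_\sigma)+o(1)$. Hence $t_1\to\tau_\sigma$, which gives (P2) for small $\eta$. By (4.2), we have $t_{l+2}=T(0)+O(\eta^2)$. Consequently,

$$M_0(t)=(a^2t_1^2\oplus A)+\eta t_2^2(e+\xi)(e+\xi)'+O(\eta^2)\longrightarrow x_\sigma\oplus A. \tag{A.1}$$

Applying (4.2) to the second pair gives

$$t_2\to t_\sigma^*=T\bigl(\dot\varphi(x_\sigma)+\xi'\dot\varphi(A)\xi\bigr).$$

Since $\dot\varphi(x_0)>\dot\varphi(x_1)$ and $T$ is strictly decreasing on $[1/2,\infty)$, we have $0<t_0^*<t_1^*$.

Now expand $\dot\varphi$ about the positive definite matrix $a^2t_1^2\oplus A$. The lower right block of its value is $\dot\varphi(A)$, whatever $t_1$ is. By Lemma 1 (2), the lower right block of its derivative in the direction $(e+\xi)(e+\xi)'$ is $\mathrm D\dot\varphi(A)[\xi\xi']$. Hence (A.1) yields

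$$\begin{aligned}
e'\dot\varphi(M_0(t))e&=\dot\varphi(x_\sigma)+o(1),\\
\zeta'\dot\varphi(M_0(t))\zeta&=\zeta'\dot\varphi(A)\zeta+\eta\beta_0(t_\sigma^*)^2+o(\eta).
\end{aligned}$$

Put $c_-=\dot\varphi(x_0)-\dot\varphi(x_1)$ and $c_+=\eta\beta_0\{(t_1^*)^2-(t_0^*)^2\}$, which are both positive, and define

$$v_-=\frac e{\sqrt{c_-}},\qquad q_-=\frac{\dot\varphi(x_0)}{c_-},\qquad v_+=\frac\zeta{\sqrt{c_+}},\qquad q_+=\frac{\zeta'\dot\varphi(A)\zeta+\eta\beta_0(t_0^*)^2}{c_+}.$$

Then $y_\pm(t)=q_\pm\pm\sigma+o(1)$ and $q_+\to\infty$. Every sufficiently small $\eta$ therefore gives (P3) and $q_++q_-\ge1/\epsilon$. ∎

### A.5. Proof of Lemma 4

*Choice of $\epsilon$ and $\nu$.* Apply Lemma 3 with $\epsilon=\min\{1/4,\epsilon_0/35\}$. Put $q=q_++q_-$ and $\omega=1/\{4(q+\kappa)^3\}$.

For $t\in K_\sigma$ and $\tilde t\in K_{\tilde\sigma}$, the number $x=y_+(t)+y_-(\tilde t)-q$ is within $2\epsilon$ of $\sigma-\tilde\sigma$. In particular, $|x|\le3/2$ and $q+x\ge1/2$. Direct calculation, using $q\ge1/\epsilon$, gives

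$$\rho(q+x)=\rho(q)+\dot\rho(q)x-\frac{\omega x^2}{1+x/(q+\kappa)},\qquad\left|\frac{x^2}{1+x/(q+\kappa)}-(\sigma-\tilde\sigma)^2\right|\le11\epsilon. \tag{A.2}$$

Define

$$U(t)=\dot\rho(q)\{y_+(t)+y_-(t)-q\}+\nu\ell(t_1).$$

By (P2), the continuous function $\nu\mapsto\min_{K_0}U-\min_{K_1}U$ tends to $\pm\infty$ as $\nu\to\pm\infty$. Choose $\nu$ so that the two minima have a common value $U_*$. From now on, $\gamma\le1$ is small enough that all weights are positive.

*Expansion in $\gamma$.* The edge pairs add to $\bigoplus_iM_0(t^{(i)})$ a matrix of rank at most $|\vec E|\le3N$ and norm at most $6\gamma(\|v_+\|^2+\|v_-\|^2)$. Thus $\|M_\Gamma\|$ is uniformly bounded. Lemma 1 (1) gives $F_\Gamma=\tilde F+O(\gamma^2N)$ uniformly, where

$$\tilde F(t)=\sum_iF_0(t^{(i)})+\gamma\sum_{(i,j)\in\vec E}\Bigl[\nu\ell(t_1^{(i)})+t_{ij}^2\{y_+(t^{(i)})+y_-(t^{(j)})\}+\ell(t_{ij})\Bigr].$$

For small $\gamma$, we therefore have $|F_\Gamma-\tilde F|\le\gamma\omega\epsilon N$.

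*Moving each vertex to a minimizer.* Given $t$, put $\sigma=\sigma(t)$. Replace the $t^{(i)}$, one at a time, by a nearest point of the compact set $K_{\sigma_i}$. Each replacement affects at most six of the square brackets.

By uniform continuity, there is an $r_0>0$ such that a move of length at most $r_0$ changes their sum by at most $\omega\epsilon$. Such a move does not increase $F_0$. A longer move decreases $F_0$ by at least a fixed positive amount, because the points of $H_{\sigma_i}$ at distance at least $r_0$ from $K_{\sigma_i}$ form a compact set containing no minimizer. For small $\gamma$, this decrease exceeds the $O(\gamma)$ change in the second sum. All these constants are independent of $\Gamma$. The $N$ replacements thus raise $\tilde F$ by at most $\gamma\omega\epsilon N$.

*Comparison with the cut.* Suppose now that $t^{(i)}\in K_{\sigma_i}$ for every $i$, and minimize $\tilde F$ over the $t_{ij}$. Since $\vec E$ is symmetric,

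$$\sum_{(i,j)\in\vec E}y_-(t^{(j)})=\sum_{(i,j)\in\vec E}y_-(t^{(i)}).$$

By (A.2), the resulting minimum is within $33\gamma\omega\epsilon N$ of

$$N\min F_0+\gamma\sum_{(i,j)\in\vec E}\{\rho(q)+U(t^{(i)})\}-2\gamma\omega\operatorname{cut}(\sigma).$$

Put $C_\Gamma=N\min F_0+\gamma|\vec E|\{\rho(q)+U_*\}$. Since $U\ge U_*$ on $K_0\cup K_1$, every $t$ in the cube satisfies

$$F_\Gamma(t)\ge C_\Gamma-2\gamma\omega\operatorname{cut}(\sigma(t))-35\gamma\omega\epsilon N.$$

Conversely, take a maximum cut $\sigma$ and choose $t^{(i)}\in K_{\sigma_i}$ with $U(t^{(i)})=U_*$. This gives

$$\min F_\Gamma\le C_\Gamma-2\gamma\omega\operatorname{mc}(\Gamma)+34\gamma\omega\epsilon N.$$

Let $b=\gamma\omega\epsilon$. If $F_\Gamma(t)\le\min F_\Gamma+bN$, the two inequalities give $\operatorname{cut}(\sigma(t))\ge\operatorname{mc}(\Gamma)-35\epsilon N\ge\operatorname{mc}(\Gamma)-\epsilon_0N$. ∎

### A.6. Proof of Lemma 5

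The implied constants in this proof do not depend on $m$, $\Gamma$ or $\delta$. By (4.3), $\|V\|=O(1)$ and $\operatorname{rank}V\le d_0N$.

*Comparison of the distances.* The function $\chi(s)=\varphi(s^2)-\dot\varphi(0)s^2$ is locally Lipschitz and is $O(s^4)$ near zero. By Weyl's inequality and (4.4), corresponding singular values of $\Delta Z^*$ and $\Delta V$ differ by $O(m^{-1/2})$.

Compare the sums of $\chi$ over these two sets of singular values. The largest $d_0N$ contribute a difference of $O(Nm^{-1/2})$. The others number at most $p$ and contribute $O(pm^{-2})=O(N/m)$. The second inequality in (4.4) controls the quadratic part $\dot\varphi(0)s^2$. Since $\dot\varphi(0)\varsigma/m=\lambda\kappa$, we obtain

$$g(B_\delta^*)=g\bigl(M_\Gamma(t(\delta))\bigr)+\lambda\kappa\sum_l\delta_l^2+O(Nm^{-1/2}). \tag{A.3}$$

In particular, $g(B_\delta^*)=O(N)$.

Put $\Phi(\delta)=g(B_\delta^*)-\lambda\sum_l\delta_l$. A mean is at most the corresponding root mean square. Hence the sum of $\ell(\delta_l)$ over group $j$ is at least $k_j\ell(t_j(\delta))$, with equality if $\delta$ is constant on the group. Also, $|\lambda k_j-w_j|\le\lambda$. Let $\delta^\circ$ be constant on every group, with $t(\delta^\circ)$ minimizing $F_\Gamma$. Then (A.3) gives

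$$\Phi(\delta)\ge F_\Gamma(t(\delta))-O(Nm^{-1/2}),\qquad\Phi(\delta^\circ)\le\min F_\Gamma+O(Nm^{-1/2}). \tag{A.4}$$

*Removal of $f$.* Let $\tilde\delta$ be a $c$-solution, and put

$$(r_1,u_1)=\bigl(g(B_{\tilde\delta}^*),\mathrm{df}(\tilde\delta)\bigr),\qquad(r_2,u_2)=\bigl(g(B_{\delta^\circ}^*)+cp,\mathrm{df}(\delta^\circ)\bigr).$$

Then $f(r_1,u_1)\le f(r_2,u_2)$. On the segment between these points $r/p=O(1/m)$, and $p/n$ and $k/n$ are also $O(1/m)$. The mean value theorem and regularity give

$$r_1-r_2+\tilde\alpha(u_1-u_2)/n\le0,\qquad|\tilde\alpha-\alpha|\le\epsilon_m,$$

where $\epsilon_m\to0$ as $m\to\infty$, uniformly in $\Gamma$. Since $|u_1-u_2|/n\le pk/n=O(N)$ and $cp=N/m$, it follows that

$$\Phi(\tilde\delta)\le\Phi(\delta^\circ)+O(\epsilon_m+1/m)N. \tag{A.5}$$

*Passage to $\hat\delta$.* If $\|\hat\delta-\tilde\delta\|\le c\sqrt k$, the triangle and Cauchy–Schwarz inequalities give

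$$\sum_j|t_j(\hat\delta)-t_j(\tilde\delta)|\le c\sqrt k\Bigl(\sum_j\frac1{k_j}\Bigr)^{1/2}=O(cN).$$

The partial derivatives of $F_\Gamma$ are uniformly bounded. Combining this with (A.4) and (A.5), we get

$$F_\Gamma(t(\hat\delta))\le\min F_\Gamma+O(\epsilon_m+m^{-1/2})N.$$

The last term is at most $bN$ for large $m$. ∎

### A.7. Proof of Theorem 2

In each part we establish (4.4) with a constant $C_0$ that does not depend on $m$. We then fix $m$ large enough for Lemma 5 and for $4(k+p)\le n$.

*Rational matrices.* For fixed $m$, the nonzero entries of $V$ take finitely many values. The number of nonzero entries in each row and each column is bounded independently of $\Gamma$. Replacing these values by fixed rational approximations therefore gives a matrix $\tilde V=(\tilde v_1,\dots,\tilde v_k)'$ with $\|\tilde V-V\|\le1/m$. Both matrices vanish outside their first $d_0N$ columns, so

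$$\sum_l\bigl|\|\tilde v_l\|^2-\|v_l\|^2\bigr|\le\|\tilde V-V\|_F\|\tilde V+V\|_F=O(N/m). \tag{A.6}$$

The construction of $\tilde V$ from $\Gamma$ uses only finitely many fixed rational numbers, and so it takes polynomial time.

Take $k+p$ vectors in $\mathbb R^n$ with disjoint supports, each having the nonzero entries $(1,1,-1,-1)/2$. They are orthonormal and orthogonal to $1_n$. Let $P_1$ consist of the first $k$ and $P_3$ of the remaining $p$. Put $D^{1/2}=\operatorname{diag}(k,k-1,\dots,1)$ and $X=P_1D^{1/2}$.

*Proof of* (1). Take $\varsigma=\kappa=0$ and $Y=P_1\tilde V+P_3$. Then $W=I_p$ and $Z^*=\tilde V$, so (4.4) holds.

Let $\hat\delta$ be a rational vector that performs the task. Since $\tau$ is rational, $\sigma(t(\hat\delta))$ can be computed exactly in polynomial time. By Lemmas 4 and 5, its cut has size at least $\operatorname{mc}(\Gamma)-\epsilon_0N$. This distinguishes the two cases in (4.1).

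*Proof of* (2). Choose an integer $s\ge0$ such that $\varsigma=1+s^2$ gives $\kappa=\dot\varphi(0)\varsigma/\alpha\in\{0\}\cup[1/2,\infty)$. Let $E_0$ be a $k\times p$ standard normal matrix independent of $\mathcal E$, and put

$$\Xi=D^{-1/2}(\sqrt n\,\tilde V+sE_0),\qquad Y=X\Xi+\mathcal E.$$

An algorithm that succeeds with probability at least $1/2$ for every fixed $\Xi$ also does so for this random $\Xi$. We have

$$Z=\sqrt n\,\tilde V+\sqrt\varsigma\,E_1,\qquad W=E_2'E_2,$$

where $E_1$ and $E_2$ are standard normal matrices of sizes $k\times p$ and $(n-k-1)\times p$.

The singular values of a standard normal $i\times j$ matrix with $i\ge j$ all lie within $\sqrt j+x$ of $\sqrt i$, with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $x=\sqrt p$. With probability tending to one as $N\to\infty$,

$$\|E_1\|/\sqrt n=O(m^{-1/2}),\qquad\|(W/n)^{-1/2}-I_p\|=O(m^{-1/2}). \tag{A.7}$$

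Since $Z^*=(Z/\sqrt n)(W/n)^{-1/2}$, this gives the first inequality in (4.4).

For the rows $z_l'$ of $Z$, the identity $p/n=1/m$ gives

$$\mathrm E\sum_l\left|\frac{\|z_l\|^2}n-\|\tilde v_l\|^2-\frac\varsigma m\right|\le2\sqrt{\frac{\varsigma k}n}\,\|\tilde V\|_F+\frac{\varsigma k\sqrt{2p}}n=O(\sqrt N).$$

By Markov's inequality, the sum is at most $N/\sqrt m$ with probability tending to one. On that event, $\sum_l\|z_l\|^2/n=O(N)$. By (A.7), $\|z_l^*\|^2=\{1+O(m^{-1/2})\}\|z_l\|^2/n$ uniformly in $l$. Together with (A.6), this gives the second inequality in (4.4).

Rounding $Y$ to $n$ binary places changes it by at most $2^{-n}\sqrt{np}$ in Frobenius norm, which does not affect these estimates. The rounded matrix can be sampled in polynomial time with total variation error $o(1)$, by generating the normal variables to polynomially many places.

The supposed algorithm, followed by the decoding in part (1), thus finds a cut of size at least $\operatorname{mc}(\Gamma)-\epsilon_0N$ with probability at least $1/2-o(1)$. Accept when the cut found has size at least $h-\epsilon_0N$. This never happens in the second case of (4.1). In the first case it happens with probability at least $1/3$ for large $N$, and graphs of bounded size can be handled by enumeration. Hence NP ⊆ RP, that is, NP = RP. ∎
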